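\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the finite-horizon LQR co-design theorem for controller and routing redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite-horizon LQR problem for a discrete-time linear system with finitely many i.i.d.\ random modes, a continuous input and a finite-valued input. It models the joint choice of actuation data and routing paths in a lossy wireless network. Di Girolamo, D'Innocenzo and Di Benedetto constructed a feedback that is linear on finitely many cells described by quadratic inequalities, and proved it optimal on some of the cells. We give a short, self-contained proof of their theorem, and the proof gives optimality on every cell. It applies to positive semidefinite weights and, more generally, whenever the optimal cost from every time and state is finite.
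\end{abstract}

\section{Introduction}\label{secIntro}

When a control loop is closed over a wireless network, actuation packets may arrive late or not at all. If several paths lead to the actuator, the controller has to decide which of them to use and what to send on each. \citet{DDD15} cast this as an LQR problem with a continuous and a discrete input. Their main result (Theorem~2 of that paper) provides, at each time $k$, a finite partition of the state space described by homogeneous quadratic inequalities, with a routing choice and a linear gain for each cell. It asserts that this policy is optimal on the cells whose indices belong to a certain subset $\iota(k)$. Suboptimal policies for related models are given by \citet{Vargas10} and \citet{DD19}. \citet{ZHL10} treat additive Gaussian noise with a deterministic switching sequence, and \citet{ZMLY26} study switching generated by a controlled logical system.

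The original proof, which is the only one known to us, guesses for each random mode the cell that the next state will enter, and computes the best gain for that guess. It then determines the set of states where the guess comes true, forms the common refinement of these sets, and subdivides it by comparing costs. The states left over receive a separate policy, and a record is kept of the cells on which optimality has been established. Our proof keeps the candidate gains and the comparison of costs, and needs none of the other steps. The reason is that \emph{a wrong guess can only overestimate the cost}. One may therefore minimise over all guesses without checking any of them.

In Sections~\ref{secModel} and~\ref{secProblem} we recall the model and state the problem. In Section~\ref{secFixed} we solve a single step with fixed routing by completing a square, as is usual for Markov jump linear systems \citep{Costa05}.

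In Section~\ref{secDynamic} we prove the theorem, with $\iota(k)$ equal to the whole index set. We do so for positive semidefinite weights, and then note that finiteness of the optimal cost from every time and state is enough. The ideas involved have a long history. Minima of finitely many quadratic forms describe the value function of the deterministic switched LQR problem \citep{LR06,ZHA09}. Writing an average of minima as a minimum over one choice per random outcome is the device of \citet{SS73} for partially observed Markov decision processes. It has been combined with quadratic forms in max-plus methods for controlled diffusions \citep{MKH11,AF16}, which are the closest precedent for our argument. The indexing of candidates by vectors $\mu$ is that of \citet{DDD15}, and the final summation is the standard verification argument of dynamic programming \citep{Bertsekas05}. Our contribution is to observe that these ideas replace the geometric part of the original proof and remove its restriction on the initial state. No result of the cited works is used in the proof.

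\section{Network Modeling}\label{secModel}

We recall the model of \citet{DDD15}. A plant $(A_P,B_P)$ with $m$ inputs is reached through $r$ paths, and path $h$ has delay $d_h\ge1$. At time $k$ the controller chooses a value $u_h(k)\in\mathbb R^m$ and a bit $\alpha_h(k)$, equal to $1$ if that value is sent on path $h$. A random bit $s_h(k)$ equals $0$ if the packet due on that path at time $k$ is lost. Thus
\[
x_P(k+1)=A_Px_P(k)+B_P\sum_{h=1}^r s_h(k)\,\alpha_h(k-d_h)\,u_h(k-d_h).
\]
The vectors $s(k)\in\{0,1\}^r$ are i.i.d. Append the packets in transit to $x_P$. The result is a linear system whose state matrix depends only on $s(k)$ and whose input matrix depends only on $\alpha(k)$. Nothing else about the network is needed.

\section{Problem Formulation}\label{secProblem}

Consider the system
\begin{equation}\label{eqSys}
x(k+1)=A_{\sigma(k)}x(k)+B_{a(k)}u(k),
\end{equation}
with state $x(k)\in\mathbb R^n$, inputs $u(k)\in\mathbb R^{mr}$ and $a(k)\in\{1,\dots,p\}$, and arbitrary real matrices $A_\sigma$, $B_a$. The modes $\sigma(k)\in\{1,\dots,q\}$ are i.i.d.\ with probabilities $\pi_1,\dots,\pi_q$. A \emph{policy} chooses $a(k)$ and $u(k)$ as functions of the states observed up to time $k$. Given a horizon $N$ and symmetric weights $M,R,Q$, put $c(x,u)=x'Mx+u'Ru$. The cost of a policy started at time $k$ in a given state $x$ is
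\[
J_k(x)=E\Big\{\sum_{t=k}^{N-1}c(x(t),u(t))+x(N)'Qx(N)\Big\}.
\]
There are finitely many mode sequences, so every expectation is a finite sum.

\begin{problem}\label{probMain}
Find a state feedback $a(k)=a_k^*(x(k))$, $u(k)=K_k^*(x(k))\,x(k)$ that minimises $J_k(x)$ among all policies, for every $k\in\{0,\dots,N-1\}$ and every $x\in\mathbb R^n$.
\end{problem}

\citet{DDD15} leave the hypotheses on the weights implicit. We work with $M,R,Q\succeq0$. Remark~\ref{remWeights} covers every other case in which Problem~\ref{probMain} has a solution.

\section{Design of the controller for a fixed routing choice}\label{secFixed}

We first fix the routing and optimise over one step, letting the weight on the next state depend on the mode.

\begin{theorem}\label{thFixed}
Given $a\in\{1,\dots,p\}$ and symmetric matrices $S_1,\dots,S_q$, let
\begin{equation}\label{eqF}
F(x,u)=c(x,u)+\sum_{\sigma=1}^q\pi_\sigma\,(A_\sigma x+B_au)'S_\sigma(A_\sigma x+B_au).
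\end{equation}
If $F(x,\cdot)$ is bounded below for each $x$, there are a matrix $K$ and a symmetric matrix $P$ such that
\begin{equation}\label{eqMin}
F(x,u)\ \ge\ F(x,Kx)=x'Px\qquad\text{for all }x,u.
\end{equation}
In particular this holds, with $P\succeq0$, when $M,R,S_1,\dots,S_q\succeq0$.
\end{theorem}

\begin{proof}
We have $F(x,u)=x'\Phi x+2u'Gx+u'Hu$, where
\[
\Phi=M+\sum_\sigma\pi_\sigma A_\sigma'S_\sigma A_\sigma,\quad
G=\sum_\sigma\pi_\sigma B_a'S_\sigma A_\sigma,\quad
H=R+\sum_\sigma\pi_\sigma B_a'S_\sigma B_a.
\]
Boundedness below on each line $u\in\mathbb Rv$ gives $H\succeq0$, and $v'G=0$ whenever $Hv=0$. So the columns of $G$ lie in the range of $H$, and $HK=-G$ has a solution $K$. With $P=\Phi-K'HK$ we get $F(x,u)=x'Px+(u-Kx)'H(u-Kx)$, which proves \eqref{eqMin}. In the semidefinite case $F\ge0$, and hence $P\succeq0$.
\end{proof}

\section{Co-design of controller and dynamic routing}\label{secDynamic}

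We now let the routing depend on the state. The following is Theorem~2 of \citet{DDD15}, with optimality on all cells.

\begin{theorem}\label{thMain}
Consider System~\eqref{eqSys} with $M,R,Q\succeq0$. For each $k=0,\dots,N-1$ there are a finite partition $\{\Omega_i(k)\}_{i=1}^{\omega(k)}$ of $\mathbb R^n$ and pairs $(a_i(k),K_i(k))$ with the following properties.
\begin{enumerate}
\item[(i)] Each $\Omega_i(k)$ is the solution set of a finite system of inequalities $x'Yx<0$ or $x'Yx\le0$, with real symmetric matrices $Y$.
\item[(ii)] The feedback that applies $a(k)=a_i(k)$ and $u(k)=K_i(k)x(k)$ when $x(k)\in\Omega_i(k)$ solves Problem~\ref{probMain}. That is, it is optimal from every time and every state.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Start from $\omega(N)=1$ and $P_1(N)=Q$. For $k=N-1,\dots,0$, number all the pairs
\[
(a,\mu)\in\{1,\dots,p\}\times\{1,\dots,\omega(k+1)\}^q
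\]
as $i=1,\dots,\omega(k)$. For the $i$-th pair put $a_i(k)=a$, let $F_i$ be the form \eqref{eqF} with $S_\sigma=P_{\mu_\sigma}(k+1)$, and let $K_i(k)$ and $P_i(k)\succeq0$ be given by Theorem~\ref{thFixed}. Define
\[
V_k(x)=\min_i\,x'P_i(k)x,\qquad k=0,\dots,N,
\]
and let $\Omega_i(k)$ be the set of $x$ for which $i$ is the smallest minimising index. These sets partition $\mathbb R^n$ (empty ones can be ignored). They satisfy (i), because $\Omega_i(k)$ is described by
\[
x'\big(P_i(k)-P_j(k)\big)x<0\quad(j<i),\qquad
x'\big(P_i(k)-P_j(k)\big)x\le0\quad(j>i).
\]

\emph{Optimality.} The indices $\mu_1,\dots,\mu_q$ range independently, and each occurs in just one term of the sum in \eqref{eqF}, with coefficient $\pi_\sigma\ge0$. Minimising term by term gives
\begin{equation}\label{eqKey}
W_k(x,a,u)\doteq c(x,u)+\sum_{\sigma=1}^q\pi_\sigma V_{k+1}(A_\sigma x+B_au)=\min_{i:\,a_i(k)=a}F_i(x,u).
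\end{equation}
By \eqref{eqMin}, $F_i(x,u)\ge x'P_i(k)x\ge V_k(x)$ for all $i$, so $W_k(x,a,u)\ge V_k(x)$. Equality holds if $x\in\Omega_i(k)$, $a=a_i(k)$ and $u=K_i(k)x$, since then $F_i(x,u)=V_k(x)$. As $\sigma(k)$ is independent of $(x(k),a(k),u(k))$, every policy therefore satisfies
\[
E\{c(x(k),u(k))\}\ \ge\ E\{V_k(x(k))\}-E\{V_{k+1}(x(k+1))\},
\]
with equality for the feedback in (ii). Sum from the starting time to $N-1$ and use $V_N(x)=x'Qx$. This gives $J_k(x)\ge V_k(x)$ for every policy and all $k,x$, with equality for the feedback in (ii).
\end{proof}

If the routing is prescribed in advance, allow only the prescribed value of $a$ at each step. Then $\omega(k)=1$, and the same proof gives the linear feedback of Theorem~1 of \citet{DDD15}.

The three remarks below compare Theorem~\ref{thMain} with the original statement. The proof above does not depend on them.

\begin{remark}[Indefinite weights]\label{remWeights}
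Theorem~\ref{thMain} holds for arbitrary symmetric $M,R,Q$, provided the infimum of $J_k(x)$ over all policies is finite for every $k$ and $x$. This condition is clearly necessary for Problem~\ref{probMain} to have a solution. To see that it suffices, note that semidefiniteness served only to apply Theorem~\ref{thFixed}. Suppose the construction and the proof have been carried out from time $k+1$ onwards. Then $W_k(x,a,u)$ is the cost of applying $(a,u)$ and following the constructed feedback afterwards, so it is bounded below in $u$. By \eqref{eqKey}, so is every $F_i(x,\cdot)$, and Theorem~\ref{thFixed} applies at time $k$.
\end{remark}

\begin{remark}[The test in the original proof]\label{remTest}
\citet{DDD15} accept the $i$-th pair $(a,\mu)$ at a state $x$ only if $(A_\sigma+B_aK_i(k))x\in\Omega_{\mu_\sigma}(k+1)$ for all $\sigma$. They claim optimality only where every $a$ has an accepted $\mu$. For $M,Q\succeq0$ and $R\succ0$, with the gains and cells above, every state passes this test. Indeed, fix $x$ and $a$. By \eqref{eqMin} and \eqref{eqKey}, $W_k(x,a,\cdot)$ has a minimiser $\bar u$. Let $\mu_\sigma$ index the cell containing $A_\sigma x+B_a\bar u$, and let $i$ be the number of $(a,\mu)$. For all $u$,
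\[
F_i(x,\bar u)=W_k(x,a,\bar u)\le W_k(x,a,u)\le F_i(x,u).
\]
Since $F_i(x,\cdot)$ is strictly convex, $\bar u=K_i(k)x$, and the pair is accepted.
\end{remark}

\begin{remark}[Cells that share a pair]\label{remLabels}
The original statement links cells and pairs by an ``if and only if''. In our construction, as in the original one, different cells may carry equal pairs $(a,K)$. To make the pair determine the cell, merge such cells. The feedback does not change, and each cell is still defined by finitely many quadratic inequalities, now as a finite union of sets of the type in (i).

For an everywhere optimal feedback with distinct pairs, such unions cannot be avoided. Take $n=p=3$, $q=1$, $N=2$, $A_1=M=Q=I_3$, $R=1$, and let $B_a=e_a$ be the $a$-th coordinate vector. The coordinates decouple, and the least cost of the routing sequence $(i,j)$ is
\[
\begin{array}{lll}
3|x|^2-\frac43x_i^2-\frac12x_j^2, & \text{with } u(0)=-\frac23x_i, & \text{if } i\ne j,\\[4pt]
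3|x|^2-\frac75x_i^2, & \text{with } u(0)=-\frac35x_i, & \text{if } i=j.
\end{array}
\]
Work in the plane $x_1=1$, and put $\tau=\max(|x_2|,|x_3|)$ and $\theta=\sqrt{2/15}$. The unique optimal $(a(0),u(0))$ is $(1,-\frac35)$ in the square $\tau<\theta$ and $(1,-\frac23)$ in the ring $\theta<\tau<1$. A gain other than $-\frac23e_1'$ gives $u(0)=-\frac23$ on at most a line. So the cell $C$ of the pair $(1,-\frac23e_1')$ misses the square and contains the ring, apart from finitely many lines.

Suppose $C$ is described in this plane by one finite system of inequalities $f\ge0$ or $f>0$, with nonzero polynomials $f$. Each $f$ is nonnegative on the closed ring. Write $f=(x_2-\theta)^\ell g$, with $g$ not identically zero on the line $x_2=\theta$. That line meets the interior of the ring, so $\ell$ is even and $g\ge0$ on the closed ring. Choose a point with $x_2=\theta$ and $|x_3|<\theta$ at which no $g$ vanishes. Every $f$ is positive at the nearby points of the square, so these points lie in $C$, a contradiction.
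\end{remark}

\section{Conclusion}

The co-design theorem follows from a completion of squares and the identity \eqref{eqKey}. Whenever the optimal cost from every time and state is finite, it is a minimum of finitely many quadratic forms, and an optimal controller applies the routing and the gain attached to the smallest form. The simplification concerns the proof, and we make no claim of computational efficiency: the construction lists $\omega(k)=p^{\,1+q+\cdots+q^{N-k-1}}$ candidates at time $k$. For long horizons it would have to be combined with pruning, for instance along the lines of \citet{LR06}.

\end{document}
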